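# THE NUMBER OF STABLE LABELINGS UNDER ALL-OR-NONE BINARY AND TERTIARY COMPATIBILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every strictly consistent labeling is an attractor for the mean motion of a team of learning automata. We determine how many such labelings can exist when compatibilities are all-or-none, the number m of labels is fixed and the number n of objects is large. For binary compatibilities and even n, the maximum is exactly the number of words of length n whose second half is a rearrangement of the first. Its order is $m^n n^{-(m-1)/2}$. In Fernández's environment, a null label has tertiary compatibilities, and responses are averaged over the non-null objects. There the order, for m ≥ 3, is $m^n n^{-(m-2)/2}$. We find the leading constant and prove that no other response for the null label improves it.

We also characterize the exponent for binary compatibilities with any fixed number of equally spaced values.

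## 1. Introduction

A relaxation process adjusts the label probabilities of several objects until their labels support one another [2]. Thathachar and Sastry [3] carried out this adjustment with learning automata. Fernández [1] added tertiary compatibilities for a *null* label, which marks occluded points in stereo matching, and showed that strictly consistent labelings remain asymptotically stable. The compatibilities used in that application were all-or-none.

The local convergence results in [1] are the same as in the binary case, so they do not measure what the tertiary terms add. Here we measure it by the largest possible number of stable labelings, which limits the number of solutions an environment can represent. For all-or-none compatibilities and fixed m ≥ 3, the largest fraction of labelings that can be stable has order

1) $n^{-(m-1)/2}$, if all compatibilities are binary,
2) $n^{-(m-2)/2}$, for the averaged responses of [1], even if the null response is replaced by an arbitrary one, and
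3) $n^{-1/2}$, if all labels have compatibilities of tertiary or any higher fixed order.

The closest earlier result is Spink's proof [4] of Holzman's conjecture that a quadratic function on $\{0,1\}^n$ has at most $\binom{n}{\lfloor n/2\rfloor}$ strict local maxima. His argument also covers nonsymmetric binary compatibilities with two labels. Restricting each object to two random labels then bounds the fraction by $O(n^{-1/2})$ for every m. We know of no published bound of smaller order for all-or-none compatibilities. Theorem 1 gains a factor of order $n^{(m-2)/2}$ and is exact for large even n.

Our method is related to that of Juškevičius and Kurauskas [5], who use an inequality of Halász [6] to derive structure from the concentration of one random sum. Here there is a different sum for each object, and the main step is to reduce them to boundedly many. The upper bound in item 3) uses the recent preprint [7]. No other result depends on it.

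## 2. Consistency and Environments

The objects are 1,…,n and the labels form the set Λ = {1,…,m}, m ≥ 2. An unambiguous labeling is a point $x\in\Lambda^n$, and μ is the uniform probability on $\Lambda^n$. In asymptotic statements n tends to infinity and the other parameters are fixed. An environment gives object i a mean response $R_i(\alpha,x)$ for label α. This function does not depend on $x_i$.

**Definition 1)** A labeling x is strictly consistent if $R_i(x_i,x)>R_i(\alpha,x)$ for all i and all $\alpha\ne x_i$.

The mean motion of the reward-inaction scheme is the replicator equation for these responses. Its asymptotically stable stationary points are exactly the strictly consistent labelings [8], so we call them *stable*. Two stable labelings cannot differ at only one object.

**Definition 2)** A binary environment of precision K has compatibilities $r_{ij}(\alpha,\beta)\in\{0,\dots,K\}$, not necessarily symmetric. Its responses are a common positive multiple of the supports

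$$S_i(\alpha,x)=\sum_{j\ne i}r_{ij}(\alpha,x_j).\tag{1}$$

The all-or-none case is K = 1. The largest number of stable labelings is denoted by $B_K(n,m)$.

**Definition 3)** In a null-label environment, m ≥ 3, label m is null, and all compatibilities are 0 or 1. If t objects other than i have non-null labels, then

$$R_i(\alpha,x)=\frac1t\sum_j r_{ij}(\alpha,x_j)\quad(\alpha<m),\qquad R_i(m,x)=\frac1{t^2}\sum_{j,k}r_{ijk}(m,x_j,x_k).\tag{2}$$

The sums run over those t objects, with j = k allowed, and $r_{ijk}$ is symmetric in its last two labels. Responses are zero if t = 0. We put $r_{ij}(\alpha,m)=0$. The largest number of stable labelings is denoted by T(n,m).

Eq. 2 expresses Eqs. 7 and 8 of [1], with t binary and t² tertiary relations.

## 3. Sums of Random Labels

Let v map Λ into a lattice $\mathbb Z^d$. Its *differences* are the vectors v(β) − v(γ), and dim v is the dimension of their span. Let $\Sigma_v$ and $\varphi_v$ be its covariance and characteristic function under a uniform label. Let $c_s(v)$ be the probability that two independent sums of s random values of v coincide. Thus $c_s(v)=\int|\varphi_v|^{2s}$, with normalized measure on the dual torus.

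If the differences generate $\mathbb Z^d$, the local limit theorem gives

$$\int|\varphi_v|^n\sim(2\pi n)^{-d/2}(\det\Sigma_v)^{-1/2}.\tag{3}$$

If v also has mean zero, a sum of n values vanishes with the same asymptotic probability. The next lemma collects standard estimates of the kind used in [6]. It is proved in Appendix A.

**Lemma 1**

Let $X(x)=\sum_jX_j(x_j)$, with $X_j:\Lambda\to\mathbb Z^d$, and let $w\in\mathbb Z^d$.

1) Let $y_1,\dots,y_\ell$ be linearly independent, and let $J_1,\dots,J_\ell$ be disjoint sets of h objects each. If $y_l$ is a difference of $X_j$ for all $j\in J_l$, then $\mu(X=w)\le(m/h)^{\ell/2}$.

2) For any set J of 2s objects, $\mu(X=w)\le\max_{j\in J}c_s(X_j)$.

3) For fixed v, $c_s(v)=\Theta(s^{-\dim v/2})$.

## 4. Environments with Many Stable Labelings

Let O be the set of labels with binary supports, and let p = |O|. Thus p = m in Definition 2 and p = m − 1 in Definition 3. Only differences of supports matter, so we work in the lattice $\Gamma=\mathbb Z^O/\mathbb Z(1,\dots,1)$. The classes of the unit vectors are written $e_\alpha$.

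An O × Λ matrix M with entries in {0,…,K} defines a *table* $v:\Lambda\to\Gamma$, where v(β) is the class of column β. Let $u_{ij}$ be the table of $r_{ij}$, with $u_{ii}=0$. The support vector of object i is

$$U_i(x)=\sum_ju_{ij}(x_j).\tag{4}$$

**Definition 4)** A vector w ∈ Γ is a *witness* of v if, for every α ∈ O, coordinate α of w − v(α) exceeds all its other coordinates. A table with a witness is *admissible*. For O = Λ, the least dimension of an admissible table is denoted by ρ(m,K).

Adding a constant vector to v preserves admissibility. In terms of M, the witness condition is

$$w_\alpha-M_{\alpha\alpha}\ge w_\beta-M_{\beta\alpha}+1\qquad(\alpha\ne\beta\text{ in }O).\tag{5}$$

The coordinates of a witness differ by less than K, so there are boundedly many witnesses. Adding Eq. 5 for (α,β) and (β,α) gives

$$M_{\alpha\beta}+M_{\beta\alpha}-M_{\alpha\alpha}-M_{\beta\beta}\ge2.\tag{6}$$

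For K = 1 this determines M on O × O. An admissible all-or-none table therefore satisfies

$$v(\beta)=-e_\beta\quad(\beta\in O),\qquad\text{and its only witness is }0.\tag{7}$$

**Example 1)** Divide the objects into two groups by signs $\sigma_j=\pm1$. Put $r_{ij}(\alpha,\beta)=1[\alpha\ne\beta]$ within a group, and $r_{ij}(\alpha,\beta)=1[\alpha=\beta]$ between groups. Let $z_\alpha=\sum_j\sigma_j1[x_j=\alpha]$. Then $U_i(x)=-\sigma_iz+e_{x_i}$, so x is stable exactly when each $x_i$ minimizes $\sigma_iz$.

This holds if z is constant. Suppose it holds with z nonconstant, and assume by symmetry that the positive group is nonempty. No label is used by both groups, so min z > 0. Then the positive group uses every label, and every label minimizes z, a contradiction.

Thus x is stable exactly when z is constant. For two groups of size s, the number of stable labelings is

$$A_m(s)=\sum_{k_1+\dots+k_m=s}\binom{s}{k_1,\dots,k_m}^2\sim m^{2s+m/2}(4\pi s)^{-(m-1)/2}.\tag{8}$$

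These words are known as abelian squares. The asymptotic formula is given in [9].

**Example 2)** Let O = Λ, and let M have an admissible table v. Represent a witness w by coordinates in {0,…,K}. Take two groups of size s, with compatibilities M within groups and K − M between them. Add one or two auxiliary objects to make the total n.

Each auxiliary object a has $r_{aj}(\alpha,\beta)=1[\alpha=1]$. The first contributes $w_\alpha$ to the support of α at every grouped object, and the second contributes zero. Suppose that the auxiliary objects have label 1 and that the sums of $v(x_j)$ over the two groups agree. Then $U_i(x)=w-v(x_i)$ in both groups. This gives $m^{2s}c_s(v)$ stable labelings.

**Example 3)** Fix a set J of ⌊n/(2m)⌋ objects. For non-null labels put

$$r_{ij}(\alpha,\beta)=1[\alpha\ne\beta],\quad r_{ijk}(m,\beta,\gamma)=1[\beta\ne\gamma]\ \ (j\ne k),\quad r_{ijj}(m,\beta,\beta)=1[j\in J].\tag{9}$$

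Let x use each non-null label exactly c times, where c > |J|, and let some object of J be non-null. For an object i, let b count the non-null objects of J other than i.

If i is null, then t = pc and b ≥ 1. Every non-null response is (p − 1)/p, while the null response is (p − 1)/p + b/t².

If i is non-null, then t = pc − 1. Its own label, any other non-null label and the null label receive, respectively,

$$\frac{(p-1)c}{t},\qquad\frac{(p-1)c-1}{t},\qquad\frac{(p-1)c(t-1)+b}{t^2}.\tag{10}$$

The first is strictly largest because b < c. Hence x is stable.

To count these labelings, let $v_0(\beta)=-e_\beta$ for β ∈ O and $v_0(m)=0$. The non-null counts are equal exactly when $\sum_jv_0(x_j)=0$ in Γ. The table $v_0$ has mean zero, and its differences generate Γ. In the basis $e_1,\dots,e_{p-1}$ its covariance is $(I+\mathbf 1\mathbf 1^{\mathsf T})/m$, with determinant $p/m^{p-1}$. The two conditions involving J exclude a set of exponentially small measure. By the local limit theorem, the fraction of stable labelings is at least

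$$\frac{1+o(1)}{\sqrt{m-1}}\left(\frac m{2\pi n}\right)^{(m-2)/2}.\tag{11}$$

## 5. Analysis of the Number of Stable Labelings

Let C be the set of labelings x such that $S_i(x_i,x)>S_i(\alpha,x)$ whenever $x_i$ and α are distinct members of O. In a binary environment, C is the set of stable labelings. In a null-label environment it contains that set, whatever the null response may be. The following structural result is proved in Appendix A.

**Lemma 2**

Consider a sequence of environments with $\mu(C)\ge n^{-m}$. There are boundedly many functions $G_a(x)=\sum_jg_{aj}(x_j)$ and admissible tables $v_a$, with all $g_{aj}$ and $v_a$ taken from the tables of the environment, such that:

1) for all but o(|C|) labelings x ∈ C, every $G_a(x)$ is a witness of $v_a$;

2) for all but o(n) objects j, at least one $g_{aj}$ is admissible.

Apply Lemma 1(2) to $X_j=(g_{aj})_a$, noting that $c_s(X_j)\le c_s(g_{aj})$ for each a. Under the hypothesis of Lemma 2 we obtain

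$$\mu(C)\le(1+o(1))\,W\max_v c_s(v),\qquad 2s=n-o(n).\tag{12}$$

Here v ranges over the admissible tables of the environment, and W is the bounded number of tuples of witnesses. If K = 1, then W = 1 by Eq. 7. When $\mu(C)<n^{-m}$, the upper bounds below hold trivially.

The case of equality is examined in Appendix B.

**Lemma 3**

Fix m and let n be even and sufficiently large. Every all-or-none binary environment with at least $A_m(n/2)$ stable labelings has the form of Example 1, after the labels of each object are suitably renamed.

**Theorem 1**

For every fixed m ≥ 2 and all sufficiently large even n,

$$B_1(n,m)=A_m(n/2).\tag{13}$$

*Proof.* Equal groups in Example 1 attain this number. By Lemma 1(2), no division into two groups exceeds it. Lemma 3 excludes all other environments. ∎

**Theorem 2**

For fixed m ≥ 3,

$$T(n,m)\sim\frac{m^n}{\sqrt{m-1}}\left(\frac m{2\pi n}\right)^{(m-2)/2}.\tag{14}$$

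The same formula holds if the null responses may be arbitrary functions of the other objects' labels.

*Proof.* Example 3 gives the lower bound. By Eq. 7, the only admissible table with zero null column is $v_0$. Eqs. 12 and 3 give the matching upper bound for |C|, which does not involve the null responses. ∎

Remark 1): Unnormalized supports, in which null neighbours may support non-null labels, are also defined in [1]. For all-or-none compatibilities, Eqs. 7 and 12 still give the bound $O(m^nn^{-(m-2)/2})$ in that version. Our matching example uses the averages of Eq. 2.

**Theorem 3**

For fixed m ≥ 2 and K ≥ 1,

$$B_K(n,m)=\Theta\big(m^nn^{-\rho(m,K)/2}\big).\tag{15}$$

We have ρ(m,1) = m − 1, and ρ(m,K) = 1 exactly when K ≥ (m − 1)². If h is the least integer with $\binom hK\ge m$, then

$$h-K-1\le\rho(m,K)\le h-1.\tag{16}$$

*Proof.* Eq. 15 follows from Example 2, Eq. 12 and Lemma 1(3). The value for K = 1 follows from Eq. 7. The other assertions are proved in Appendix C. ∎

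In particular, for fixed K, ρ(m,K) is asymptotic to $(K!\,m)^{1/K}$ as m grows. Allowing one intermediate compatibility value thus lowers ρ from m − 1 to about $\sqrt{2m}$. The last result is also proved in Appendix C.

**Theorem 4**

Fix m ≥ 2 and d ≥ 2. Let every response be a sum of compatibilities, each involving at most d other objects. The largest number of stable labelings is $\Theta(m^n/\sqrt n)$, both for all-or-none and for real compatibilities.

## 6. Conclusions

With all-or-none compatibilities and fixed m ≥ 3, the averaged tertiary null response of [1] multiplies the possible number of stable labelings by a factor of order √n. No redesign of that response improves even the leading constant. For m ≥ 4, a further polynomial gain is possible, but it requires changing the responses of the non-null labels.

We have not estimated how large n must be in Theorem 1, and for odd n we have determined only the order of $B_1(n,m)$. The case in which m grows with n remains open.

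## Appendix A

*Proof of Lemma 1.* For each $j\in J_l$, fix two labels whose values differ by $y_l$. Let $N_l$ count the objects of $J_l$ that take one of their two labels. Condition on everything except the choices within these pairs. The equation X = w then prescribes ℓ independent binomial variables, so it has probability at most $\prod_l(N_l+1)^{-1/2}$. The $N_l$ are independent and $E[1/(N_l+1)]\le m/h$. Jensen's inequality proves 1).

Fourier inversion gives $\mu(X=w)\le\int\prod_{j\in J}|\varphi_{X_j}|$, and Hölder's inequality proves 2).

The upper bound in 3) follows from 1). By Chebyshev's inequality, half of the mass of an s-fold sum lies on $O(s^{\dim v/2})$ points. The Cauchy–Schwarz inequality gives the lower bound. ∎

*Proof of Lemma 2.* We use an entropy-type counting estimate twice. Let I be a set of objects, and let ξ be a function on C with at most Q values. Divide C into cells according to ξ and the labels outside I. Call i ∈ I *free at x* if all m labels occur at i within the cell of x.

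A cell with b nonfree objects has at most $m^{|I|}\exp(-b/m)$ elements, and there are at most $Qm^{n-|I|}$ cells. Hence the average of exp(b/m) over C is at most Q/μ(C). By Jensen's inequality,

$$E_{x\in C}[\text{number of nonfree objects in }I]\le m\log(Q/\mu(C)).\tag{17}$$

**1) Most support vectors are small.** Put $L=\lceil\log^2n\rceil$, and divide the objects into blocks of size between L and 2L. Apply Eq. 17 to each block, with ξ constant. The expected total number of nonfree objects is O(n/log n).

If i is free at x, then for distinct α, β ∈ O the difference $S_i(\alpha,\cdot)-S_i(\beta,\cdot)$ takes both signs in the cell of x. Its absolute value at x is therefore at most 4KL. Let D ⊂ Γ consist of the $O(L^p)$ vectors whose coordinates differ by at most 4KL.

Call i *balanced* if $U_i(x)\in D$ on all but a fraction $(\log n)^{-1/2}$ of C. By Markov's inequality, all but o(n) objects are balanced.

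**2) The balanced objects form boundedly many clusters.** Define the distance between i and i′ as the number of j for which $u_{ij}-u_{i'j}$ is nonconstant. Fix $k>(2K+1)^{4pm}$, and suppose that balanced objects $i_1,\dots,i_k$ have pairwise distances greater than √n.

The maps $X_j=(u_{i_1j},\dots,u_{i_kj})$ belong to a set of bounded size N. Call a map *frequent* if it occurs for at least √n/N objects j. Among the differences of frequent maps, choose a basis $y_1,\dots,y_\ell$ of their span.

For any two of the k components, some frequent map has a difference on which these components disagree. They therefore disagree on some $y_l$. Each component of $y_l$ has at most $(2K+1)^p$ possible values. Thus $k\le(2K+1)^{p\ell}$, and ℓ > 4m.

Lemma 1(1), with $h=\lfloor\sqrt n/(N\ell)\rfloor$, now gives

$$\mu(U_{i_1},\dots,U_{i_k}\in D)=O(L^{pk}n^{-\ell/4})=o(n^{-m}).\tag{18}$$

But this event contains almost all of C, a contradiction. A maximal separated family therefore consists of fewer than k *centres*. Assign each balanced object to a centre at distance at most √n.

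**3) Construction of the witnesses.** For a balanced object i with centre a, put

$$F_i(x)=U_i(x)+u_{ai}(x_i).\tag{19}$$

Let $J_i$ be the set of j ≠ i for which $u_{ij}-u_{aj}$ is nonconstant. Then $|J_i|\le\sqrt n$, and $F_i-U_a$ depends only on the labels in $J_i$.

Join each balanced i to the balanced objects in $J_i$. Every subgraph has average degree at most 2√n, so the graph splits into at most 2√n + 1 independent sets I. Apply Eq. 17 to each of them, with ξ listing the vectors $U_a$ of all centres. Since $Q=n^{O(1)}$, the expected total number of nonfree objects is O(√n log n). Thus all but o(n) objects are balanced and free on all but a fraction $n^{-1/4}$ of C. Call these objects *good*.

For i ∈ I, the function $F_i$ is constant on each cell, because $J_i\cap I=\emptyset$. Suppose that i is free at x. For each α ∈ O, the cell contains a labeling y with $y_i=\alpha$, and

$$U_i(y)=F_i(x)-u_{ai}(\alpha).$$

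Since y ∈ C, coordinate α of this vector is strictly largest. Hence $F_i(x)$ is a witness of $u_{ai}$. In particular, $u_{ai}$ is admissible whenever i is good.

For each centre a that has a good object, choose one such object i and set $G_a=F_i$ and $v_a=u_{ai}$. Assertion 1) follows. For each good $j\notin J_i$ with centre a, the table $g_{aj}$ differs from $u_{aj}$ by a constant, so it is admissible. This proves assertion 2). ∎

## Appendix B

*Proof of Lemma 3.* Put $a_n=A_m(n/2)/m^n$. Suppose that there are counterexamples for arbitrarily large even n, so that $\mu(C)\ge a_n$.

Identify Γ ⊗ ℝ with the Euclidean space of zero-sum vectors in $\mathbb R^m$. Let $\Gamma_0$ be the lattice generated by the *roots* $e_\alpha-e_\beta$, α ≠ β. Its nonzero vectors other than roots have squared length at least 4. Call a table *regular* if $v(\beta)=w\pm e_{\pi(\beta)}$ for a fixed vector w, a fixed sign and a permutation π.

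If v is injective and its differences lie in $\Gamma_0$, then

$$\operatorname{tr}\Sigma_v=\frac1{m^2}\sum_{\alpha<\beta}|v(\alpha)-v(\beta)|^2\ge\frac{m-1}m.\tag{20}$$

In case of equality, the m − 1 vectors v(β) − v(1) are roots with pairwise inner product 1. Any two share their positive or their negative index. Pairwise intersecting edges of a bipartite graph form a star, so all share the same index, and v is regular. Otherwise the excess in Eq. 20 is at least 2/m².

**1) Reduction to one sum.** By Lemma 2 and Eq. 7, $X=(G_a)_a$ vanishes on almost all of C. Pass to a subsequence in which the number of components is fixed and each possible map Y has a limiting frequency $f_Y$ among the $X_j$. Consider only maps with $f_Y>0$. Each has a component $\beta\mapsto-e_\beta$, so its m values are affinely independent.

Let $H_Y$ be the lattice generated by the differences of Y, and let H be the sum of these lattices. Its rank is m − 1, since otherwise Lemma 1(1) gives $\mu(X=0)=O(n^{-m/2})=o(a_n)$.

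The uniform distribution on the origin and the unit vectors of $\mathbb Z^{m-1}$ has covariance determinant $m^{-m}$. Hence $\det\Sigma_Y=m^{-m}[H:H_Y]^2$ in a basis of H. On the torus dual to H, the product of the $|\varphi_Y|$ equals 1 only at the origin. Condition on the o(n) objects whose maps have zero frequency. Fourier inversion and Laplace's method give

$$\mu(X=0)\le(1+o(1))(2\pi n)^{-(m-1)/2}\det\Big(\sum_Yf_Y\Sigma_Y\Big)^{-1/2}.\tag{21}$$

By Eq. 8, the determinant in Eq. 21 is at most $m^{-m}$. Strict concavity of log det forces all $\Sigma_Y$ to be equal and all $H_Y$ to equal H.

Choose a component in which one of these maps is $\beta\mapsto-e_\beta$, and write the corresponding sum as $G=\sum_jg_j(x_j)$. All but o(n) of the $g_j$ have the same covariance as this table, and their differences lie in $\Gamma_0$. They are injective, and hence regular by Eq. 20. Call j regular when $g_j$ is, and let E be the set of the other q = o(n) objects.

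**2) The exceptional tables.** Let Z = {G = 0}. Uniformly over sets J of bounded size and over the conditioning labels, Lemma 1(2) gives

$$\mu(Z\mid x_{E\cup J})\le(1+o(1))a_n.\tag{22}$$

Since Z contains almost all of C, it follows that $\mu(Z)\sim a_n$ and that C contains almost all of Z. Also, each assignment on J occupies a fraction $m^{-|J|}+o(1)$ of Z, since none occupies more and the fractions sum to 1.

Every $g_j$ is constant modulo $\Gamma_0$. This is true for regular tables. If it failed within E, the sum over E would lie in the coset required by G = 0 with probability at most 1 − 1/m. Eq. 22 would then contradict $\mu(Z)\sim a_n$.

Every $g_j$ is also injective. Otherwise a fraction 2/m + o(1) of Z would split into pairs differing only at j, and C contains at most one member of each pair. Thus every j ∈ E has excess at least 2/m² in Eq. 20.

**3) Compatibilities between regular objects.** Rename labels so that $g_j(\beta)=\text{const}-\sigma_je_\beta$ for each regular j. Take distinct regular objects i, j and distinct labels α, β. Put (γ,δ) = (β,α) if $\sigma_i=\sigma_j$, and (γ,δ) = (α,β) otherwise.

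The *move* from $(x_i,x_j)=(\alpha,\gamma)$ to (β,δ) preserves G. It is a bijection between two subsets of Z of relative size $m^{-2}+o(1)$. Hence some x and its image x′ both lie in C.

The difference $S_i(\alpha,\cdot)-S_i(\beta,\cdot)$ is at least 1 at x and at most −1 at x′. The change at j can lower it by at most 2. Therefore

$$r_{ij}(\alpha,\gamma)=r_{ij}(\beta,\delta)=1,\quad r_{ij}(\beta,\gamma)=r_{ij}(\alpha,\delta)=0,\quad S_i(\alpha,x)-S_i(\beta,x)=1.\tag{23}$$

The regular objects thus have exactly the compatibilities of Example 1. Since the environment is a counterexample, q ≥ 1.

**4) Labelings outside Z.** Fix a regular object i. By step 3), the function

$$F(x)=U_i(x)-\sigma_iG(x)-e_{x_i}$$

is a constant plus a sum of functions of the individual labels in E.

Choose k other regular objects, where k is a large constant. On all but a fraction $m(1-1/m)^k+o(1)$ of Z, the labeling x lies in C and, for each $\beta\ne x_i$, admits a move into C using one of these objects. At such x, Eq. 23 gives $U_i(x)=e_{x_i}$, so F(x) = 0.

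For large k and n, Eq. 22 now implies μ(F = 0) > 1 − 1/m. A sum of independent terms with a nonconstant term cannot have this property. Hence F is identically zero. These estimates are uniform in i.

Consequently, for x ∈ C, the label of every regular object i maximizes $\sigma_iG(x)$. Each nonzero value of G thus excludes at least one label at each regular object. As G has polynomially many values,

$$\mu(C\setminus Z)\le n^{O(1)}(1-1/m)^{n-q}.\tag{24}$$

**5) The cost of the exceptional objects.** Translate every $g_j$ into $\Gamma_0$ and work on its dual torus. The characteristic functions of all regular tables have a common modulus |φ|, and their covariance is a common matrix Σ. We have

$$a_n=\int|\varphi|^n,\qquad\mu(Z)\le\int|\varphi|^{n-q}\prod_{j\in E}|\varphi_{g_j}|.\tag{25}$$

Outside a small fixed ball about the origin, both integrands are exponentially small. Inside it, $|\varphi(\theta)|\le\exp(-c|\theta|^2)$ for some c > 0, and the second integrand is $|\varphi|^n\exp\psi$, where

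$$\psi(\theta)=-\tfrac12\sum_{j\in E}\theta^{\mathsf T}(\Sigma_{g_j}-\Sigma)\theta+O(q|\theta|^4).\tag{26}$$

Let ⟨·⟩ denote integration over the ball against $|\varphi|^n/a_n$. This measure has mass at most 1 and is invariant under permutations of the coordinates. Hence $\langle\theta\theta^{\mathsf T}\rangle=\tau I$ on the zero-sum space, and τ = Θ(1/n). Step 2) gives

$$\langle\psi\rangle\le-\tau q/m^2+O(q/n^2).$$

Since $|\psi|=O(q|\theta|^2)$ and q = o(n), we also have $\langle\psi^2\exp|\psi|\rangle=O(q^2/n^2)$. Use $\exp\psi\le1+\psi+\psi^2\exp|\psi|$ and add Eq. 24. Because q ≥ 1, the exponentially small terms are absorbed, and

$$\mu(C)/a_n\le1-\tau q/m^2+O(q^2/n^2)<1$$

for large n. This contradiction proves the lemma. ∎

## Appendix C

*Completion of the proof of Theorem 3.* Eq. 6 excludes dimension zero. The matrix $M_{\alpha\beta}=(\alpha-\beta)^2$ has witness 0, and its table has dimension 1. Hence ρ = 1 when K ≥ (m − 1)².

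Conversely, a table of dimension 1 has $M_{\alpha\beta}=a_\alpha+b_\beta-y_\alpha z_\beta$. Eq. 6 becomes $(y_\alpha-y_\beta)(z_\alpha-z_\beta)\ge2$. Order the labels so that y and z both increase. The Cauchy–Schwarz inequality, applied to consecutive increments, gives

$$2(m-1)^2\le(y_m-y_1)(z_m-z_1)=M_{1m}+M_{m1}-M_{11}-M_{mm}\le2K.$$

For the upper bound in Eq. 16, identify the labels with distinct K-subsets of {1,…,h}, and put $M_{\alpha\beta}=K-|\alpha\cap\beta|$. This matrix has witness 0. Its columns depend affinely on the indicator vectors of the subsets, which lie in an affine space of dimension h − 1.

For the lower bound we use the polynomial method for sets with few distances [10]. Let M have witness w and a table of dimension ρ. Define

$$f_\alpha(\beta)=\prod_{u=M_{\alpha\alpha}+1}^{K}(M_{\beta\alpha}-u).\tag{27}$$

Then $f_\alpha(\alpha)\ne0$. If β ≠ α and $f_\alpha(\beta)\ne0$, then $M_{\beta\alpha}\le M_{\alpha\alpha}$, so $w_\beta<w_\alpha$ by Eq. 5. The m functions $f_\alpha$ thus form a triangular system and are linearly independent.

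Every column of M is a linear combination of the constant function, the first column and ρ further fixed functions. Each $f_\alpha$ is therefore a polynomial of degree at most K in ρ + 1 fixed functions. Hence $m\le\binom{\rho+1+K}{K}$, which gives ρ ≥ h − K − 1. ∎

*Proof of Theorem 4.* Put K = (m − 1)². Let objects 1,…,K be auxiliary, with all tertiary compatibilities equal to 1 for their label 1 and to 0 for their other labels. On the remaining objects, take a binary environment of precision K with $\Theta(m^n/\sqrt n)$ stable labelings.

For nonauxiliary i, j and auxiliary k, set $r_{ijk}(\alpha,\beta,1)=r_{ijk}(\alpha,1,\beta)=1$ when $k\le r_{ij}(\alpha,\beta)$. Set all other values to zero. When the auxiliary objects have label 1, these tertiary supports equal the binary ones. This proves the lower bound.

For the upper bound we use the theorem of [7]: for 1 ≤ d ≤ n, the sign of a polynomial of degree at most d on the n-cube, with sgn 0 = 1, has average sensitivity at most 8d√n. Average sensitivity is the expected number of coordinates whose reversal changes the sign.

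Let $\lambda_i(x)=2$ if $R_i(1,x)\ge R_i(2,x)$, and $\lambda_i(x)=1$ otherwise. Let $x^{(j)}$ be x with its jth label resampled. Generate x by drawing two independent labels for each object and selecting one with a random bit. Given these pairs, $R_i(1,x)-R_i(2,x)$ has degree at most d in the bits. Thus

$$\sum_j\Pr[\lambda_i(x)\ne\lambda_i(x^{(j)})]\le8d\sqrt n.\tag{28}$$

Put $Y_i=1/m-1[x_i=\lambda_i(x)]$. This variable has mean zero given the other labels, and equals 1/m at every stable labeling. For i ≠ j,

$$E[Y_iY_j]=E[(Y_i(x)-Y_i(x^{(j)}))Y_j(x)]\le\Pr[\lambda_i(x)\ne\lambda_i(x^{(j)})].$$

Hence $E(\sum_iY_i)^2\le n+8dn^{3/2}$, and the fraction of stable labelings is at most $9dm^2/\sqrt n$. ∎

Remark 2): Using Kane's earlier theorem [11] in place of [7] gives the same upper bound up to a power of log n.
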